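# Fewest Avoidable Outages for Learning an Obstructed Sky in Starlink

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Starlink terminal learns where its sky is obstructed by using links, and some of those links fail. Call such an outage *avoidable* if another offered satellite was clear. Measured obstructions are strongly clustered, and we ask how few avoidable outages this makes possible. Suppose that $K$ satellites are offered in random directions in each round, and that the obstructions are thick, with area $q$ and outline length $L$. We prove that, for large $T$, the minimax number of avoidable outages in $T$ rounds is $\Theta\big((KL^2/q)\sqrt{\ln T}\big)$. We assume no smoothness, convexity, or bound on the number of obstructions. The upper bound is attained by a new algorithm, SkyMargin, whose analysis rests on Jones's traveling salesman theorem. In contrast, a short outline alone, which is what Geary's C measures, can force $\Omega(\sqrt T)$ avoidable outages. The rules "stay near known clear sky" and "stay away from known obstructions" each incur $\Omega(\sqrt T)$ even at a straight wall.**

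## I. Introduction

A system that senses its surroundings only by acting pays for its knowledge with failed actions. A Starlink *user terminal (UT)* is such a system: it marks a direction on its *obstruction map* as blocked after a link in that direction has failed.

Zhang et al. [1] let the UT choose its satellite in order to fill this map sooner. They measure strong spatial correlation in real maps and propose two rules to exploit it: prefer satellites next to known clear sky, or avoid satellites near known obstructions. Their regret analysis, however, treats orbits as unrelated arms, so the shape of the obstructions plays no part in it.

We ask what that shape is worth. *How many times must a UT pick a blocked satellite while a clear one is on offer?*

Two effects determine the answer. First, once the bulk of the sky is known, an avoidable outage needs *two* satellites near the outline at once, so its probability is quadratic in the error of the estimated outline. At any given time $t$ this error can be of order $t^{-1/2}$, which suggests $\ln T$ outages in total. Second, an outline of finite length cannot be rough at every scale, so no single sky is hard at all times. This lowers the total to $\sqrt{\ln T}$. We make the following contributions:

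- In Sec. III, we pose satellite selection as a sleeping bandit over sky directions, whose regret counts avoidable outages.
- In Sec. IV, we give **SkyMargin**, which ranks satellites by their signed distance to locally fitted edges.
- In Sec. V-A, we prove upper and lower bounds that **match in $K$, $L$, $q$ and $T$** for large $T$.
- In Sec. V-B, we show that a short outline does not suffice for this rate, and that neither spatial rule attains it alone.

## II. Related Work

We know of no earlier bound on avoidable outages in terms of obstruction geometry. Three lines of work are close.

**Sleeping Bandits and Obstructions:** Our regret is that of Kleinberg et al. [2]. The worst-case bounds stated in [1], [3] are of order $\sqrt{NT\ln T}$ for $N$ unrelated arms with noisy rewards. Our arms form a continuum with noiseless rewards. Lee and Baccelli [4] compute joint blockage probabilities under a random skyline, which is a question of coverage rather than learning.

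**Estimating and Ranking Sets:** A region with Lipschitz boundary can be estimated from $n$ random labeled points with minimax error of order $n^{-1/2}$ [5]. Bounding regret by this error gives only $\sqrt T$. That decision and ranking losses can be much smaller than estimation error is familiar from margin conditions [6], [7]. We borrow local straight-edge fitting from wedgelets [8], and refinement near the boundary from active learning [9].

**Square Sums over Scales:** The closest result is due to Kimber and Long [10] and Long [11]; see [12] for later work. They show that predicting $m$ values of a Lipschitz function of one variable has optimal total absolute error $\Theta(\sqrt{\ln m})$. Our lower bound adapts their idea of spreading a slope budget evenly over scales. Their learner sees exact function values. Ours sees one bit for the satellite it chose, and the outline need not be a graph. The upper bound therefore uses Jones's theorem [13], [14].

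## III. System Model and Problem Formulation

### A. System Model

The field of view is $\Omega=[0,1]^2$. A bi-Lipschitz change of coordinates takes the usual circular map to this square and alters the parameters below by constant factors. We write $|A|$ for area and $D(x,s)$ for an open disk.

A *sky* is specified by a finite nonempty family of rectifiable Jordan curves in $\Omega$. Their union $\Gamma$ is the *outline*. A point $x\notin\Gamma$ is *clear*, with label $Y(x)=1$, if an odd number of the curves enclose it. Every other point of the plane is *blocked*, with $Y(x)=-1$.

Fix $\kappa\in(0,1/4]$ and a scale $r_0$ with $1/r_0\in\mathbb N$. The class $\mathcal S(L,q)$ consists of the skies with three properties:

- **Length:** The curves have total length at most $L$.
- **Area:** The blocked part of $\Omega$ has area at least $q>0$.
- **Thickness:** For every $x\in\Gamma$ and $0<s\le r_0$, the disk $D(x,s)$ contains a clear disk and a blocked disk, both of radius $\kappa s$ and disjoint from $\Gamma$.

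Thickness is the two-sided corkscrew condition of [15]. It allows corners, overhangs and jagged edges, but excludes isolated pinholes and specks much smaller than $r_0$.

### B. Problem Formulation

In round $t$, the UT is offered $K\ge2$ satellites in directions $X_{t,1},\dots,X_{t,K}$. As in binomial constellation models [16], the directions are independent, and we also take them to be independent across rounds. Their common law $\mu$ has a density in $[\kappa,1/\kappa]$ on $\Omega$.

The UT sees the directions, connects to one of them, $x_t$, and observes only $Y(x_t)$. A clear link earns reward 1 and a blocked link earns 0. The regret against the best available arm is then the expected number of avoidable outages:

$$R(T):=\mathbf E\sum_{t=1}^T\mathbf 1\Big[Y(x_t)=-1\ \text{ and }\ \max_k Y(X_{t,k})=1\Big].\tag{1}$$

We write $\lesssim$ for inequality up to a factor depending only on $\kappa$. The letter $c$ denotes positive constants that depend at most on $\kappa$ and are absolute in the lower bounds.

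## IV. The SkyMargin Algorithm

SkyMargin knows $\kappa$ and $r_0$, but not $L$, $q$, $\mu$ or $T$. It runs in epochs $j=0,1,\dots$ with parameters

$$\ell_j:=2^{-j}r_0,\qquad n_j:=\big\lceil\sqrt{j+1}\,\big\rceil .$$

A *level-$j$ cell* is a closed square of the grid of side $\ell_j$. It has four *children* at level $j+1$. The concentric square with three times the side of $Q$ is denoted $3Q$.

### A. Active Region Determination

Epoch $j$ starts with $N_j$ *active* level-$j$ cells, whose union is $U_j$. Initially $U_0=\Omega$. The rest of $\Omega$ has been *retired* with known labels, and $V_j$ is its blocked part.

Some links of the epoch are recorded as *samples*. A point of the plane is *known* if it lies outside $U_j$ or is a sample of this epoch.

Split every level-$(j+1)$ cell into $\lceil2/\kappa\rceil^2$ equal square *tiles*. A child $Q$ of an active cell is *surveyed* if every tile in $3Q$ contains a known point. At the end of the epoch, $Q$ is retired if it is surveyed and all known points of $3Q$ share one label, which $Q$ then receives. The other children become active.

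### B. Local Edge Fitting

For a cell $Q$ of side $\ell$ and center $z_Q$, let $\mathcal G_Q$ be the compact family of affine functions $g$ with $\|\nabla g\|=1$ and $|g(z_Q)|\le3\ell$. These are signed distances to lines. Define

$$\operatorname{err}(g,A):=\sup_{z\in A}\big(-Y(z)g(z)\big)^+,\qquad \operatorname{err}(g,\emptyset):=0.\tag{2}$$

This measures how far a point of $A$ can lie on the wrong side of the line.

At the end of an epoch, each child $Q$ receives a function $g_Q\in\mathcal G_Q$ that minimizes (2) on the known points of $3Q$. In the next epoch, a direction $x$ in the active cell $Q$ has *score* $g(x):=g_Q(x)$.

### C. Satellite Selection Strategy

Epoch $j$ is *narrow* if $K|U_j|\le|V_j|$, and *wide* otherwise. Epoch 0 is wide. Scores are used only in narrow epochs, which take their samples from rounds where no other satellite could have been clear.

> **Algorithm 1: SkyMargin, epoch $j$**
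>
> **Repeat**, once per round:
> 1. If a satellite lies in retired clear sky, connect to it.
> 2. Otherwise, if no satellite lies in $U_j$, connect to any satellite.
> 3. Otherwise, if the epoch is wide, connect to the lowest-indexed satellite in $U_j$ and record a sample.
> 4. Otherwise, connect to the satellite in $U_j$ with the highest score. Record a sample if it was the only satellite in $U_j$.
>
> **Until** there are at least $n_jN_j$ samples and at most $N_j/2$ unsurveyed children.
>
> Fit $g_Q$ for every child $Q$, and retire children as in Sec. IV-A.

## V. Analytical Results

### A. Regret Analysis

We measure the roughness of the outline in a cell, and at a level, by

$$b_Q:=\min_{g\in\mathcal G_Q}\operatorname{err}(g,3Q),\qquad \omega_j:=\sum_{Q\text{ of level }j}\frac{b_Q^2}{\ell_j}.$$

**Theorem 1.** *For every sky in $\mathcal S(L,q)$ and all $K,T\ge2$, SkyMargin satisfies*

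$$R(T)\lesssim r_0^{-2}+\frac{KL^2}{q}\sqrt{\ln T}.$$

*Proof.* We argue in three steps, using Lemmas 1–4 of the Appendix.

1) **Decompose by epochs:** Epoch $j$ lasts at least $N_j\ge\kappa2^{j-1}$ rounds by Lemma 2. Hence only epochs $j\le J:=\lfloor\log_2(4T/\kappa)\rfloor$ can begin by round $T$. Let $R_j$ be the expected number of avoidable outages in the whole of epoch $j$, conditioned on the history at its start. Then $R(T)\le\sum_{j\le J}\mathbf E R_j$.

2) **Bound one epoch:** By Lemma 2, retired labels are correct and the expected number of samples is $\lesssim n_jN_j$. In a wide epoch every avoidable outage is a sample, so
$$R_j\lesssim n_jN_j.\tag{3}$$

   In a narrow epoch, put $u=\mu(U_j)$ and $v=\mu(V_j)$, so that $u\le v/(\kappa^2K)$. Call $(x,y)\in U_j^2$ *misordered* if $x$ is blocked, $y$ is clear and $g(x)\ge g(y)$. Let $\rho_j$ be the Lebesgue measure of the misordered pairs.

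   An avoidable outage requires a misordered pair of satellites, with all the others in $U_j\cup V_j$. In each round, therefore,
$$\frac{\Pr(\text{avoidable outage})}{\Pr(\text{sample})}\le\frac{K(K-1)\kappa^{-2}\rho_j(u+v)^{K-2}}{Kuv^{K-1}}\lesssim\frac{K\rho_j}{|U_j||V_j|}.$$
   The rounds of the epoch are i.i.d., and it ends at a stopping time of finite mean. By Wald's identity, $R_j$ equals the ratio on the left times the expected number of samples.

   Since $\rho_j\le|U_j|^2$, the bound (3) holds in narrow epochs too. Moreover, $|U_j|=N_j\ell_j^2$ and $q\le|U_j|+|V_j|\le2|V_j|$, so
$$R_j\lesssim\frac{Kn_j\rho_j}{q\,\ell_j^2}.\tag{4}$$

3) **Sum over scales:** Call epoch $j$ *early* if $2^{-j}r_0^{-2}\ge L/\ell_j$, and *late* otherwise. By Lemma 2 and (3), the early epochs contribute $\lesssim\sum_jn_j2^{-j}r_0^{-2}\lesssim r_0^{-2}$.

   A late epoch has $N_j\lesssim L/\ell_j$. If it is wide, then $q\le(K+1)|U_j|\lesssim KL\ell_j$, so $L/\ell_j\lesssim KL^2/q$. The numbers $L/\ell_j$ grow geometrically, so by (3) these epochs contribute $\lesssim n_JKL^2/q$.

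   A late epoch with $j\ge1$ also has $N_{j-1}\lesssim L/\ell_j$, so Lemma 4 gives $\mathbf E\rho_j\lesssim L\ell_j^2(\omega_j+L/n_j^2)$. By (4), the late narrow epochs contribute at most a constant times
$$\frac{KL}{q}\sum_{j=1}^J\Big(n_j\omega_j+\frac{L}{n_j}\Big)\lesssim\frac{KL^2}{q}\sqrt J,\tag{5}$$
   because $\sum_{j\ge1}\omega_j\lesssim L$ by Lemma 1. Finally, $J\lesssim\ln T$. □

Equation (5) explains the choice of $n_j$. Straight edges fitted to $n$ samples per cell pay $1/n$ at *every* scale for sampling error, but only $n$ *in total* for roughness. The next theorem shows that this balance is optimal.

**Theorem 2.** *Let $K\ge2$, $q\le1/4$, $L\ge12$ and $r_0\le q/L$, and let $\mu$ be uniform. For every $T\ge T_0(K,L,q)$ and every algorithm, possibly randomized, some sky in $\mathcal S(L,q)$ has*

$$R(T)\ge c\,\frac{KL^2}{q}\sqrt{\ln T}.$$

*Proof.* We draw a random sky and bound the average regret $\bar R$.

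1) **Build the sky:** Let $k=\lfloor L/(12\sqrt q)\rfloor$ and $s=\sqrt q/k$. Then $L/24\le k^2s\le L/12$ and $12r_0\le s\le1/(2k)$.

   Divide $\Omega$ into $k^2$ equal squares and center an $s\times s$ blocked "building" in each. Raise the roof of each building by its own 1-Lipschitz function $f:[0,s]\to[0,s/(2K)]$. The rest of the interior of $\Omega$ is clear. The blocked set contains a fixed set $B_0$ of area $q$. Up to a null set, its part in $\Omega$ lies in a fixed set $B_1$ of area $q(1+\frac1{2K})$.

   The outline, including the rim of $\Omega$, has length at most $4+5k^2s\le L$. Each of its points is the apex of a clear and a blocked open sector of angle $45^\circ$ and radius $s/4$. Such a sector, cut to any radius $h\le s/4$, contains a disk of radius $h/4$. So the sky is in $\mathcal S(L,q)$.

   To choose $f$, let $J=\lfloor(\log_2T)/17\rfloor$ and $\beta=1/(4\sqrt J)$, and start from $f_J\equiv s/(4K)$. For $j=J+1,\dots,2J$, divide $[0,s]$ into intervals of length $\lambda_j=16^{-j}s$. On each of them $f_{j-1}$ is affine. Call an interval $I$ *live* if $|f_{j-1}'|\le1/2$ on it, and set
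$$f_j(x)=f_{j-1}(x)+\beta\sum_{I\text{ live}}\xi_I\operatorname{dist}(x,\mathbb R\setminus I).$$
   Here every interval of every level and building has its own independent fair sign $\xi_I$.

   The function $f=f_{2J}$ has slope at most $1/2+\beta\le1$ in absolute value, and it has the required range for large $T$. At a fixed generic $x$, the slopes $f_j'(x)$ form a martingale of variance at most $J\beta^2=1/16$. By Chebyshev's inequality, each interval is live with probability at least $3/4$.

2) **Many signs stay hidden:** Fix $j\in(J,2J]$. There are $m=k^216^j$ intervals of this level. By Markov's inequality, at least $m/2$ are live with probability at least $1/2$. We may assume $\bar R\le m/64$, since otherwise the theorem holds for large $T$.

   Condition on the signs of all other levels. Over a live interval $I$, the roof is then one of two graphs, according to $\xi_I$. Call the region between them a *patch*. Finer levels move the roof by at most $\beta\lambda_j/30$, so the area of a patch is within $\beta\lambda_j^2/15$ of $\beta\lambda_j^2/2$. It therefore lies in $[a,2a]$, where $a=\beta\lambda_j^2/3$.

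   Labels outside the patches are now fixed. Given also the history, the signs of the patches in which the UT has never connected remain independent and fair. Call these patches *unvisited*.

   Consider a first visit to a patch. If another satellite lies outside $B_1$, the visit is an avoidable outage with probability $1/2$. Averaged over the sky, there are at most $2\bar R$ such visits by round $T$. Any other first visit needs one satellite in a patch and all the rest in $B_1$. In each round this has probability at most
$$2amK|B_1|^{K-1}\le4amKq^{K-1}.$$

   Put $t_j=1/(128aKq^{K-1})$. For large $T$ we have $4\le t_j\le T$, since $t_{2J}=O(\sqrt J\,2^{16J})$ for fixed $K,L,q$. By time $t_j$, the expected number of visited patches is at most $2\bar R+m/32\le m/16$. It exceeds $m/4$ with probability at most $1/4$. Hence each round $t\le t_j$ starts with at least $m/4$ unvisited patches with probability at least $1/4$.

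3) **Hidden signs cause outages:** In such a round, with probability at least
$$\binom K2q^{K-2}\,\frac m4\Big(\frac m4-1\Big)a^2,$$
   two satellites lie in distinct unvisited patches and the rest lie in $B_0$. Any choice is then an avoidable outage with probability at least $1/4$. The rounds in $(t_j/2,t_j]$ thus contribute at least
$$c\,t_jK^2q^{K-2}m^2a^2\ \ge\ c'\,\frac{K\beta(m\lambda_j)^2}{q}\ \ge\ c''\,\frac{\beta KL^2}{q},$$
   where we used $m\lambda_j=k^2s\ge L/24$.

   These $J$ time windows are disjoint, because $t_{j+1}=256t_j$. Summing over them and using $J\beta=\sqrt J/4$ completes the proof. □

### B. Spatial Correlation

On a binary pixel map with nearest-neighbor weights and a given blocked fraction, Geary's C [17] is proportional to the number of adjacent pixel pairs with different labels. The low values reported in [1] therefore indicate a short outline. Without thickness, this is not enough.

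**Claim 1.** *Let $K=2$ and let $\mu$ be uniform. For all large $T$ and every algorithm, some sky with outline length at most $8$ and blocked area at least $3/16$ has $R(T)\ge c\sqrt T$.*

The two spatial rules of [1] are stated informally there. We formalize them as follows, with ties broken at random:

- **Rule (i)** picks the satellite nearest to the set of past clear links.
- **Rule (ii)** picks the satellite farthest from the set of past blocked links.

**Claim 2.** *Let $K=2$, let $\mu$ be uniform, and let the clear sky be the upper half of $\Omega$. Each of the two rules has $R(T)\ge c\sqrt T$ for all large $T$.*

Both claims are proved in the Appendix. Each rule consults only one label, so a single satellite near the wall is enough to mislead it.

## VI. Deployment Considerations

Our results are analytical. We ran no emulation and did not optimize constants. The model assumes a static sky, noiseless labels and independent directions, whereas real orbits are correlated in time.

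A moving satellite also reveals a short track rather than a point. Extra observations can be ignored, so they do not affect Theorem 1, but Theorem 2 is specific to point observations.

Finally, the threshold $T_0$ grows exponentially with $K$, because rounds with no clearly usable satellite become rare. The matching rate is thus most relevant to heavily obstructed UTs that are offered only a few alternatives.

## VII. Conclusion

For thick obstructions, the minimax number of avoidable outages is $\Theta((KL^2/q)\sqrt{\ln T})$ for large $T$. At fixed thickness, the shape of the sky enters only through the isoperimetric ratio $L^2/q$. The rate is attained by fitting straight edges to both clear and blocked observations, with a slowly growing number of samples per cell.

## Appendix

Let $w(A)$ be the width of the thinnest closed strip containing $A$, with $w(\emptyset)=0$. We use the following published result.

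**Jones's theorem** ([13]; see [14, Eq. (1.2)]). *There is an absolute constant $C$ such that every compact connected $E\subset\mathbb R^2$ satisfies*

$$\sum_{Q\text{ dyadic}}\frac{w(E\cap3Q)^2}{\operatorname{side}(Q)}\le C\,\mathcal H^1(E),$$

*where $\mathcal H^1$ denotes length.*

By scaling, the theorem also applies to our grid.

**Lemma 1.** *For every sky in $\mathcal S(L,q)$:*

*(a) some curve has diameter greater than $\kappa r_0$;*

*(b) the number of level-$j$ cells $Q$ with $3Q\cap\Gamma\ne\emptyset$ is $\lesssim L/\ell_j$;*

*(c) $\sum_{j\ge1}\omega_j\lesssim L$.*

*Proof.* Let $\gamma$ be a curve of diameter $d\le\kappa r_0$, and let $x\in\gamma$. The disk $D(x,d/\kappa)$ contains a clear and a blocked disk of radius $d$ that miss $\Gamma$. Their parities differ, so some curve $\gamma'$ encloses exactly one of them. This curve has diameter at least $2d$, and it crosses the segment between their centers. Join $\gamma$ to $\gamma'$ by a segment of length at most $d/\kappa$.

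After doing so for every such $\gamma$, each connected component contains a curve of diameter greater than $\kappa r_0$. This proves (a) and shows that there are at most $L/(\kappa r_0)$ components.

While two components are within distance $10r_0$, join them by a shortest segment. We obtain compact connected sets $E_i$ that cover $\Gamma$. They are more than $10r_0$ apart, each has length at least $\kappa r_0$, and their total length is at most $12L/\kappa$. A connected set of length $\Lambda$ meets $O(1+\Lambda/\ell_j)$ level-$j$ cells, which gives (b).

For (c), let $Q$ have side $\ell\le r_0/2$ and parent $P$, and put $w=w(\Gamma\cap3P)$. We claim that $b_Q\le3w/\kappa$. All points of $3Q$ lie within $2.2\ell$ of $z_Q$.

- If $3Q$ misses $\Gamma$, its label is constant, and a function with $g(z_Q)=\pm3\ell$ gives $b_Q=0$.
- If $w\ge\kappa\ell$, a function with $g(z_Q)=0$ gives $b_Q\le3\ell\le3w/\kappa$.
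- Otherwise, take $x\in\Gamma\cap3Q$ and a strip of width $w<\kappa\ell$ containing $\Gamma\cap3P$. The two parts of $3P$ outside the strip are convex and miss $\Gamma$, so each has a constant label. The disk $D(x,\ell)\subset3P$ contains a clear and a blocked disk of radius $\kappa\ell$, and neither fits in the strip. Hence the two parts have opposite labels. The signed distance to the midline of the strip, suitably oriented, lies in $\mathcal G_Q$ and gives $b_Q\le w/2$.

Each $3P$ meets at most one $E_i$, and each $P$ has four children. Applying Jones's theorem to each $E_i$ and summing proves (c). □

Conditioned on the start of epoch $j$, its samples are i.i.d. with law $\mu(\cdot\mid U_j)$, whether the epoch is wide or narrow. A set with no known point must lie inside $U_j$. So for a fixed Borel set $A$, after $M$ samples,

$$\Pr(A\text{ contains no known point})\le\exp\Big(-\frac{\kappa^2M|A|}{N_j\ell_j^2}\Big).\tag{6}$$

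**Lemma 2.** *All retired labels are correct, and on every run*

$$\kappa2^{j-1}\le N_j\lesssim2^{-j}r_0^{-2}+L/\ell_j.$$

*Conditioned on its start, epoch $j$ records $\lesssim n_jN_j$ samples in expectation.*

*Proof.* Suppose inductively that earlier labels are correct. If a surveyed child $Q$ of side $\ell$ contains a point $x\in\Gamma$, then $D(x,\ell)\subset3Q$ contains disks of radius $\kappa\ell$ with both labels. Each contains a tile and hence a known point, so $Q$ is not retired. A retired cell therefore misses $\Gamma$, and its constant label agrees with the known points inside it.

It follows that $\Gamma\subset U_j$. Lemma 1(a) then gives $\sqrt2\,\ell_jN_j\ge\kappa r_0$, which implies the lower bound.

A surveyed child with $3Q\cap\Gamma=\emptyset$ is always retired. By the stopping rule and Lemma 1(b), $N_{j+1}-N_j/2\lesssim L/\ell_{j+1}$. Iterating from $N_0=r_0^{-2}$ gives the upper bound.

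By (6) and a union bound over tiles, a given child is unsurveyed after $M$ samples with probability $\lesssim e^{-cM/N_j}$. By Markov's inequality, more than $N_j/2$ of the $4N_j$ children are unsurveyed with probability $\lesssim e^{-cM/N_j}$. Summing over $M\ge n_jN_j$ proves the last statement. □

**Lemma 3.** *Condition on the start of epoch $j$. Let $Q$ be a child of an active cell, with side $\ell=\ell_{j+1}$, and put $e_Q=\operatorname{err}(g_Q,Q)$. Then*

$$\mathbf E\,e_Q^2\lesssim b_Q^2+\ell^2/n_j^2.$$

*Proof.* Write $b=b_Q$ and fix a function $g^\star$ that attains it. Since $g^\star$ is a candidate in the fit, $g_Q$ has error at most $b$ on the known points of $3Q$.

Let $4b<h\le\ell/2$, and suppose that a blocked point of $Q$ has $g_Q>h$. All blocked points of $Q$ lie in the convex polygon $Q\cap\{g^\star\le b\}$. Since $g_Q$ is affine, $g_Q(p)>h$ at one of its at most five vertices $p$.

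Put $p'=p-\frac58h\nabla g^\star$. Of the two unit vectors perpendicular to $\nabla g^\star$, choose $d$ with $d\cdot\nabla g_Q\ge0$. Let $W$ be the open $h/8$-neighborhood of the segment from $p'$ to $p'+\frac\ell2d$. Then $W\subset D(p,\ell)\subset3Q$ and $|W|\ge h\ell/8$. Every $z\in W$ satisfies

$$g^\star(z)<b-\tfrac h2<-b,\qquad g_Q(z)>\tfrac h4>b.$$

The first inequality shows that $z$ is blocked. The second then shows that $z$ is not known.

There are at most ten possible sets $W$, and this list does not depend on the samples. A clear point with $g_Q<-h$ is handled symmetrically. Applying (6) to the first $n_jN_j$ samples gives

$$\Pr(e_Q>h)\le20\,e^{-cn_jh/\ell}\qquad(4b<h\le\ell/2).$$

Finally, $e_Q\le4\ell$, so $e_Q\le8\min(e_Q,\ell/2)$. Therefore

$$\mathbf E\,e_Q^2\le64\Big(16b^2+\int_0^\infty40h\,e^{-cn_jh/\ell}\,dh\Big)\lesssim b^2+\frac{\ell^2}{n_j^2}.\qquad\square$$

**Lemma 4.** *For $j\ge1$, conditioned on the start of epoch $j-1$,*

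$$\mathbf E\rho_j\lesssim N_{j-1}\ell_j^2\big(\ell_j\omega_j+N_{j-1}\ell_j^2/n_j^2\big).$$

*Proof.* Let $(x,y)$ be misordered. From $g(x)\ge g(y)$ we get either $|g(y)|\le g(x)$ or $|g(x)|\le-g(y)$. In the first case, let $Q$ be the cell of the blocked point $x$. In the second, let $Q$ be the cell of the clear point $y$. In both cases, (2) shows that $|g(x)|$ and $|g(y)|$ are at most $e_Q$.

Within any one cell, the set $\{|g|\le e_Q\}$ has area at most $3e_Q\ell_j$. Hence

$$\rho_j\le2\sum_{Q\text{ active}}(3e_Q\ell_j)(3N_je_Q\ell_j)=18N_j\ell_j^2\sum_{Q\text{ active}}e_Q^2.$$

Extend the sum to all $4N_{j-1}$ children and use $N_j\le4N_{j-1}$. Lemma 3 and $n_j\le2n_{j-1}$ complete the proof. □

*Proof of Claim 1.* Block the central square of side $1/2$ and divide it into $m^2$ equal squares, where $m=\lceil4\sqrt T\rceil$. In each, call the concentric square of half the side a *site*. Make each site clear independently with probability $1/m$.

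The sites have total area $1/16$, and the UT visits at most $T\le m^2/16$ of them. So in every round, with probability at least $c$, the two satellites lie in distinct unvisited sites. Any choice is then an avoidable outage with probability $(1-1/m)/m$. The average regret is therefore at least $c\sqrt T$.

By the Chernoff bound, more than $2m$ sites are clear with probability at most $e^{-m/3}$. Such skies contribute at most $Te^{-m/3}=o(1)$ to the average. Each site has perimeter $1/m$, so every other sky has outline length at most $4+2+2=8$. Its blocked area is at least $3/16$. □

*Proof of Claim 2.* Use a grid of side $h=1/(2\lceil10\sqrt T\rceil)$. Call a direction *remote* if it is more than $5h$ from every past link. Since $25\pi Th^2<1/4$, remote directions always cover area at least $1/4$ in each half of $\Omega$.

Let $S$ be the set of past links that the rule consults. The wall consists of $1/h$ grid segments, each with a clear square above it and a blocked square below it. Call a segment *marked* if its midpoint is within $3h$ of $S$. Both of its squares are then within $5h$ of $S$.

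Rule (i) prefers the blocked square of a marked segment to a remote clear direction. Rule (ii) prefers a remote blocked direction to the clear square of a marked segment. So each marked segment adds at least $h^2/4$ to the probability of an avoidable outage in every later round. It suffices to show that each segment is marked by round $2T/3$ with probability at least $c$, since then $R(T)\ge c'Th\ge c''\sqrt T$.

*Rule (i).* Let a satellite $z$ lie in the clear square of the segment. If $S$ is empty, $z$ is chosen with probability $1/2$. Otherwise it beats every $y=z+(a,-b)$ with $|a|\le1/64$ and $1/4\le b\le1/2$, because every $p\in S$ satisfies

$$\|y-p\|^2-\|z-p\|^2\ge b^2-2|a|-2bh>0.$$

These directions $y$ cover area at least $1/256$ in $\Omega$. So in each round, an unmarked segment becomes marked with probability at least $ch^2\ge c'/T$.

*Rule (ii).* In each round, both satellites are blocked and remote with conditional probability at least $1/16$. By round $T/3$, with probability at least $1/2$, the set $S$ therefore contains $cT$ points that are pairwise more than $5h$ apart. Its $h$-neighborhood in $\Omega$ then has area at least $c'$.

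A satellite in the blocked square of an unmarked segment is more than $h$ from $S$, so it beats any satellite in that neighborhood. In each later round, an unmarked segment thus becomes marked with probability at least $c''/T$. □

## References

[1] Q. Zhang, Z. Huang, J. Zhao, A. Ahangarpour, and J. Pan, "Faster Exploration and Exploitation for Communication Environment Awareness in Starlink."

[2] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret Bounds for Sleeping Experts and Bandits," *Machine Learning*, vol. 80, 2010.

[3] Z. Huang, B. Hu, and J. Pan, "Worst-Case Regret Bounds for Combinatorial Thompson Sampling in Sleeping Semi-Bandits," arXiv:2605.09277, 2026.

[4] J. Lee and F. Baccelli, "The Skyline Process: Quantifying Sky Visibility in 3D Urban Environments," arXiv:2603.26072, 2026.

[5] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*. Springer, 1993.

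[6] P. Rigollet and A. Zeevi, "Nonparametric Bandits with Covariates," in *Proc. COLT*, 2010.

[7] S. Clémençon, G. Lugosi, and N. Vayatis, "Ranking and Empirical Minimization of U-Statistics," *Annals of Statistics*, vol. 36, 2008.

[8] D. L. Donoho, "Wedgelets: Nearly Minimax Estimation of Edges," *Annals of Statistics*, vol. 27, 1999.

[9] R. Castro, R. Willett, and R. Nowak, "Faster Rates in Regression via Active Learning," in *Proc. NIPS*, 2005.

[10] D. Kimber and P. M. Long, "On-line Learning of Smooth Functions of a Single Variable," *Theoretical Computer Science*, vol. 148, 1995.

[11] P. M. Long, "Improved Bounds about On-line Learning of Smooth Functions of a Single Variable," *Theoretical Computer Science*, vol. 241, 2000.

[12] J. Geneson and E. Zhou, "Online Learning of Smooth Functions," arXiv:2301.01434, 2023.

[13] P. W. Jones, "Rectifiable Sets and the Traveling Salesman Problem," *Inventiones Mathematicae*, vol. 102, 1990.

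[14] R. Schul, "Subsets of Rectifiable Curves in Hilbert Space: The Analyst's TSP," *Journal d'Analyse Mathématique*, vol. 103, 2007; arXiv:math/0602675.

[15] D. S. Jerison and C. E. Kenig, "Boundary Behavior of Harmonic Functions in Non-tangentially Accessible Domains," *Advances in Mathematics*, vol. 46, 1982.

[16] N. Okati, T. Riihonen, D. Korpi, I. Angervuori, and R. Wichman, "Downlink Coverage and Rate Analysis of Low Earth Orbit Satellite Constellations Using Stochastic Geometry," *IEEE Transactions on Communications*, vol. 68, 2020.

[17] R. C. Geary, "The Contiguity Ratio and Statistical Mapping," *The Incorporated Statistician*, vol. 5, 1954.
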